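# Maximal fluctuation and entropy rates in memoryless Gaussian quantum evolutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum de Bruijn identity writes the von Neumann entropy rate of a Gaussian dynamical semigroup as a fluctuation term minus a dissipation term. We ask how large the fluctuation term and the rate can be at a given time, over all initial states with finite fourth moments. Once the evolution is entanglement breaking, both are bounded by their values for a pure Gaussian initial state. A single photon in a cold amplifier shows that, in general, the entanglement-breaking time cannot be replaced by any fixed fraction of itself. For the quantum diffusion that adds $t$ photons per mode, with the number of modes unrestricted, the supremum of the rate per mode is $\ln(1+1/t)$ for $t\ge1$. It equals the classical bound $1/t$ if and only if $t\le1/e$. Its exact value for $1/e<t<1$ remains open.

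## I. Introduction

The entropy of an open quantum system measures the information that it has lost to its environment, and the entropy rate measures how fast the loss takes place. For a classical signal in Gaussian noise, de Bruijn's identity expresses this rate through the Fisher information [1]. König and Smith found the counterpart for quantum diffusion, which involves the divergence-based quantum Fisher information (DQFI) [2].

Toscano, Bosyk, Zozor and Portesi extended the identity to every Gaussian dynamical semigroup (GDS) [3]. Their formula reads $dS/dt=\Delta_t-\Psi_t$. The fluctuation term $\Delta_t$ is a weighted trace of the DQFI matrix, and $\Psi_t$ accounts for dissipation. They evaluated both terms for Gaussian states and described stationarity as the balance between them. For non-Gaussian states, the identity alone does not say how large the terms are.

Some bounds are known. The rate is at least the trace of the drift matrix (see, e.g., Ref. [4]). For the diffusion of $n$ modes, the quantum Stam inequality [5,6] gives the same upper bound as in the classical case, $dS/dt\le n/t$. Conditional inequalities of this family are asymptotically saturated with an entangled memory [7]. Gaussian states are also known to minimize output entropies in considerable generality [8–11]. Those theorems bound the value of the entropy from below, and they do not bound its derivative from above.

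This leaves a question about the identity of Ref. [3]: which initial states make its terms largest, and how far can non-Gaussian states go beyond the Gaussian formulas? We give three answers, all for initial states with finite fourth moments.

First, from the time at which a GDS becomes entanglement breaking, the whole DQFI matrix and the entropy rate lie between those of two Gaussian evolutions. No phase symmetry is assumed.

Second, this statement can fail shortly before that time, already for one mode and one photon.

Third, for quantum diffusion we determine exactly when the bound $n/t$ can be improved by a factor independent of $n$. It can be improved for every $t>1/e$, and for no $t\le1/e$. For $t\ge1$ we obtain the optimal bound in every dimension.

Several tools come from earlier work. We resolve the DQFI into monotone metrics [12,13] and prove a Stam inequality for each of them, a device used by Beigi and Mehrabi [14]. We also use a matrix form of Carlen's bound on the Fisher information of Husimi functions [15]. Our extremal states at short times approximate Gottesman–Kitaev–Preskill (GKP) lattice states [16], whose use as displacement sensors is studied in Refs. [17,18].

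The number $1/e$ is familiar as the noise level below which the lattice codes of Harrington and Preskill achieve a positive rate [19]. It is not the threshold of the quantum capacity, since positive coherent information has been found beyond it [20]. For the entropy rate it is the exact threshold.

Section II recalls the classical answer. In Sec. III we rewrite the quantum identity in a form suited to inequalities. Section IV contains the first two results and an application to stationarity, and Sec. V contains the third. We conclude in Sec. VI. The technical proofs are in Appendices A–E.

## II. Maximal rate of Shannon entropy for a linear Fokker–Planck equation

For an Ornstein–Uhlenbeck process with drift matrix $A$ and diffusion matrix $D$, the Shannon entropy obeys
$$
\frac{dh[p_t]}{dt}=\operatorname{tr}A+\tfrac12\operatorname{tr}(DF[p_t]),\qquad F[p]=\int\frac{\nabla p\,\nabla p^{\mathsf T}}{p}. \tag{1}
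$$
The density $p_t$ is a mixture of translates of a Gaussian with covariance $Y_t=\int_0^te^{sA}De^{sA^{\mathsf T}}ds$. If $Y_t>0$, convexity of the Fisher information gives
$$
F[p_t]\le Y_t^{-1}, \tag{2}
$$
with equality for a point initial condition. A degenerate Gaussian therefore maximizes the rate at every time.

For the heat equation in $2n$ dimensions, where $A=0$ and $D=\mathbb 1$, the maximum is $n/t$. This is the averaged form of the Li–Yau inequality [21]. Quantum mechanics forbids point initial conditions, so the same argument does not identify the quantum maximum.

## III. Rate of von Neumann entropy for Gaussian dynamical semigroups

### A. Gaussian dynamical semigroups

We set $\hbar=1$ and use natural logarithms. The quadratures of $n$ modes satisfy $[x_j,x_k]=i\Omega_{jk}$. The covariance matrix of a state is $V[\rho]$, and the vacuum has $V=\mathbb 1/2$. Translations are $T_z=e^{-iz^{\mathsf T}\Omega x}$, and we write $\rho^{(z)}=T_z\rho T_z^\dagger$. A state is called *admissible* if it has finite fourth moments.

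A GDS $\{\Lambda_t\}$ is generated by
$$
\mathcal L\rho=-i[H,\rho]+\sum_k\Big(L_k\rho L_k^\dagger-\tfrac12\{L_k^\dagger L_k,\rho\}\Big),\qquad L_k=l_k^{\mathsf T}\Omega x, \tag{3}
$$
where $H$ is at most quadratic and $l_k\in\mathbb C^{2n}$. The diffusion matrix is $D=\operatorname{Re}\sum_kl_kl_k^\dagger$, and the drift matrix satisfies $\operatorname{tr}A=\sum_k[L_k^\dagger,L_k]$. The evolution preserves admissibility, and
$$
V[\Lambda_t\rho]=K_tV[\rho]K_t^{\mathsf T}+Y_t,\qquad K_t=e^{tA}, \tag{4}
$$
with $Y_t$ as in Sec. II.

### B. Resolution of the divergence-based quantum Fisher information

For $v\in\mathbb C^{2n}$, let $\partial_v\rho=-i[v^{\mathsf T}\Omega x,\rho]$. For real $v$ this is the derivative of $\rho$ under translation along $v$. For $0<\lambda<1$, put
$$
\|X\|^2_{\rho,\lambda}=(1-\lambda)\operatorname{Tr}\rho X^\dagger X+\lambda\operatorname{Tr}\rho XX^\dagger .
$$
Define a Hermitian matrix $I_\lambda[\rho]$ by
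$$
v^\dagger I_\lambda[\rho]v=\sup_{X\text{ bounded}}\big\{2\operatorname{Re}\operatorname{Tr}(X^\dagger\partial_v\rho)-\|X\|_{\rho,\lambda}^2\big\}. \tag{5}
$$
In an eigenbasis of $\rho$, with eigenvalues $p_i$, completing squares gives
$$
v^\dagger I_\lambda[\rho]v=\sum_{i,j}\frac{|(\partial_v\rho)_{ij}|^2}{(1-\lambda)p_j+\lambda p_i}, \tag{6}
$$
where terms with $p_i=p_j=0$ are omitted. The sum is finite for admissible states. Equation (5) shows that $I_\lambda$ is convex in $\rho$, and Eq. (6) shows that its complex conjugate is $I_{1-\lambda}$.

Appendix A proves two further properties. The first is the Cramér–Rao bound
$$
I_\lambda[\rho]\ge\Sigma_\lambda(V[\rho])^{-1},\qquad \Sigma_\lambda(V)=V+i(\tfrac12-\lambda)\Omega>0, \tag{7}
$$
with equality for Gaussian states.

The second is a Stam inequality. Let $\sigma=\int f(z)\,\tau^{(Kz)}dz$, where $\tau$ is admissible, $K$ is a real matrix, and $f$ is a $C^1$ probability density with finite fourth moments and finite Fisher matrix. Whenever $v=Ku+w$ with $u,w\in\mathbb C^{2n}$,
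$$
v^\dagger I_\lambda[\sigma]v\le u^\dagger F[f]u+w^\dagger I_\lambda[\tau]w. \tag{8}
$$

Finally, $\int_0^1[(1-\lambda)a+\lambda b]^{-1}d\lambda=(\ln a-\ln b)/(a-b)$. The DQFI matrix of Ref. [3], written in the eigenbasis of $\rho$, is therefore
$$
J[\rho]=\int_0^1I_\lambda[\rho]\,d\lambda. \tag{9}
$$

### C. The quantum de Bruijn identity

The fluctuation term and the total rate are
$$
\Delta[\rho]=\tfrac12\operatorname{tr}(DJ[\rho]),\qquad R[\rho]=\sum_k\sum_{i,j}|(L_k)_{ij}|^2\,p_j\ln\frac{p_j}{p_i}. \tag{10}
$$
When $\Delta$ is finite, the dissipation term is $\Psi=\Delta-R$. Appendix B shows that, for admissible $\rho$,
$$
S[\Lambda_t\rho]-S[\Lambda_s\rho]=\int_s^tR[\Lambda_{t'}\rho]\,dt'. \tag{11}
$$
Thus $R$ is the derivative of the entropy at almost every time. All statements about the rate below refer to $R$.

Taylor's formula gives
$$
p_j\ln\frac{p_j}{p_i}=p_j-p_i+\int_0^1\frac{\lambda\,(p_j-p_i)^2}{(1-\lambda)p_j+\lambda p_i}\,d\lambda .
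$$
We insert this in Eq. (10) and use $|(\partial_{l_k}\rho)_{ij}|=|(L_k)_{ij}||p_j-p_i|$. The result is
$$
\Delta=\frac12\sum_k\int_0^1l_k^\dagger I_\lambda l_k\,d\lambda,\qquad
R=\operatorname{tr}A+\sum_k\int_0^1\lambda\;l_k^\dagger I_\lambda l_k\,d\lambda. \tag{12}
$$
The drift now enters exactly as in Eq. (1), and all the weights are positive. Any matrix inequality for the family $I_\lambda$ therefore passes to both $\Delta$ and $R$.

## IV. Maximal rate and the entanglement-breaking time

### A. Gaussian bounds for arbitrary initial states

Our first main result is the following.

*Let $\{\Lambda_t\}$ be a GDS on $n$ modes such that $\Lambda_{t_0}$ is entanglement breaking. Let $\rho$ be admissible, and let $\rho_G$ be the Gaussian state with the same first and second moments. There is a pure Gaussian state $\gamma$, with $V[\gamma]\le V[\rho]$, such that*
$$
I_\lambda[\Lambda_t\rho_G]\le I_\lambda[\Lambda_t\rho]\le I_\lambda[\Lambda_t\gamma]\qquad\text{for all }t\ge t_0,\ 0<\lambda<1. \tag{13}
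$$
*The same inequalities hold for $J$, $\Delta$ and $R$. In particular, for $t\ge t_0$ the suprema of $\Delta$ and $R$ over admissible initial states equal their suprema over pure Gaussian ones.*

The left inequality is Eq. (7). We prove the right one in three steps.

**The measurement.** Holevo proved that a Gaussian channel with matrices $(K,Y)$ is entanglement breaking if and only if $Y=Y'+Y''$, with real symmetric $Y',Y''$ satisfying $Y'+\frac i2K\Omega K^{\mathsf T}\ge0$ and $Y''+\frac i2\Omega\ge0$ [22].

Since $K_{t_0}$ is invertible, $K_{t_0}^{-1}Y'K_{t_0}^{-\mathsf T}$ is a quantum covariance matrix. By Williamson's theorem it dominates the covariance $\Gamma_0$ of a centered pure Gaussian state $|\phi\rangle$. We move the excess into $Y''$. Comparing characteristic functions then gives, for every $t\ge t_0$,
$$
\Lambda_t\rho=\int Q(z)\,\tau_t^{(K_tz)}dz,\qquad Q(z)=(2\pi)^{-n}\langle\phi|\rho^{(-z)}|\phi\rangle. \tag{14}
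$$
Here $\tau_t=\Lambda_{t-t_0}\tau_{t_0}$ is a Gaussian state independent of $\rho$, and $Y_t=K_t\Gamma_0K_t^{\mathsf T}+V[\tau_t]$. The density $Q$ does not depend on $t$.

**The Gaussian state $\gamma$.** Write $F=F[Q]$. After a symplectic change of the input coordinates, we may assume that $|\phi\rangle$ is the vacuum $|0\rangle$.

Take a real unit vector $v$ and set $v'=\Omega^{\mathsf T}v$. Then $b=(v\cdot x+iv'\cdot x)/\sqrt2$ is an annihilation operator. Put $|1\rangle=b^\dagger|0\rangle$. Differentiating $Q$ gives
$$
(v+iv')\cdot\nabla Q=\sqrt2\,(2\pi)^{-n}\langle0|[b,\rho^{(-z)}]|0\rangle=\sqrt2\,(2\pi)^{-n}\langle1|\rho^{(-z)}|0\rangle .
$$
By the Cauchy–Schwarz inequality,
$$
(v\cdot\nabla Q)^2+(v'\cdot\nabla Q)^2\le2\,Q(z)\,(2\pi)^{-n}\langle1|\rho^{(-z)}|1\rangle .
$$
The function $(2\pi)^{-n}\langle1|\rho^{(-z)}|1\rangle$ integrates to one. Dividing by $Q$ and integrating, we obtain
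$$
F+\Omega F\Omega^{\mathsf T}\le2\,\mathbb 1. \tag{15}
$$
The classical Cramér–Rao inequality gives $F\ge(V[\rho]+\mathbb 1/2)^{-1}>0$.

Set $\Theta=(F-\Omega F\Omega^{\mathsf T})/2$, so that $\Omega\Theta\Omega^{\mathsf T}=-\Theta$. Equation (15) says that $\mathbb 1+\Theta\ge F>0$. Conjugating by $\Omega$ gives $\mathbb 1-\Theta>0$. Hence
$$
\Gamma=(\mathbb 1+\Theta)^{-1}-\tfrac12\mathbb 1=\tfrac12(\mathbb 1-\Theta)(\mathbb 1+\Theta)^{-1}
$$
is positive definite and satisfies $\Omega(2\Gamma)\Omega^{\mathsf T}=(2\Gamma)^{-1}$. It is therefore the covariance of a pure Gaussian state, which we take as $\gamma$. In the original coordinates we have shown that
$$
V[\rho]+\Gamma_0\ \ge\ F^{-1}\ \ge\ \Gamma+\Gamma_0. \tag{16}
$$
In particular $V[\gamma]\le V[\rho]$.

**The comparison.** Apply Eq. (8) to Eq. (14), and minimize over the decompositions $v=K_tu+w$. Using Eq. (7) for the Gaussian state $\tau_t$, and then Eq. (16), we find
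$$
I_\lambda[\Lambda_t\rho]\le\big(K_tF^{-1}K_t^{\mathsf T}+\Sigma_\lambda(V[\tau_t])\big)^{-1}
\le\Sigma_\lambda\big(K_t\Gamma K_t^{\mathsf T}+Y_t\big)^{-1}=I_\lambda[\Lambda_t\gamma].
$$
This proves Eq. (13). The statements for $J$, $\Delta$ and $R$ follow from Eqs. (9) and (12). ∎

With phase symmetry the bound is explicit. Consider $n$ copies of a one-mode phase-insensitive channel of gain $G$ that maps the vacuum to a thermal state with $N$ photons. It is entanglement breaking exactly when $N\ge G$. In that case Eq. (14) holds with $K=\sqrt G\,\mathbb 1$, $\Gamma_0=\mathbb 1/2$ and a thermal state $\tau$ with $N-G$ photons per mode.

Let $l$ be the vector for which $l^{\mathsf T}\Omega x$ is the annihilation operator of one of the modes. Equation (15) gives $l^\dagger Fl\le1$, and Eq. (7) gives $l^\dagger I_\lambda[\tau]l=1/(N-G+\lambda)$. For every admissible input, Eq. (8) then bounds the output by
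$$
l^\dagger I_\lambda l\le\min_\theta\Big[\frac{\theta^2}{G}+\frac{(1-\theta)^2}{N-G+\lambda}\Big]=\frac1{N+\lambda}. \tag{17}
$$
Coherent inputs give equality.

### B. Stationary states

Suppose in addition that $A$ is asymptotically stable, and let $\sigma_\infty$ be the stationary state. Convergence of the state to $\sigma_\infty$ does not by itself control $\Delta$ or $\Psi$, because they involve $\ln\rho$. Equation (13) supplies this control.

For $t\ge t_0$, both Gaussian evolutions in Eq. (13) have covariances of the form $V[\sigma_\infty]+K_t(V_0-V[\sigma_\infty])K_t^{\mathsf T}$, with $0\le V_0\le V[\rho]$. These covariances, and $V[\sigma_\infty]$ itself, dominate $Y_{t_0}$. Moreover, $\Sigma_\lambda(Y_{t_0})\ge K_{t_0}\Gamma_0K_{t_0}^{\mathsf T}>0$ for all $\lambda$. The inverses in Eq. (7) are thus uniformly bounded, and the resolvent identity gives
$$
\big|\Delta[\Lambda_t\rho]-\Delta[\sigma_\infty]\big|+\big|R[\Lambda_t\rho]\big|\le C\,\big(1+\|V[\rho]\|\big)\,\|e^{tA}\|^2. \tag{18}
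$$
Here $C$ depends only on the semigroup and on $t_0$, and we used $R[\sigma_\infty]=0$, which follows from Eq. (11). Under these assumptions, the balance between fluctuation and dissipation described in Ref. [3] is reached exponentially fast from every admissible state.

### C. A single photon before the entanglement-breaking time

Consider the one-mode amplifier with $H=0$, $L_1=\sqrt{1+\kappa}\,a^\dagger$ and $L_2=\sqrt\kappa\,a$, where $\kappa>0$. It has $G=e^t$ and $N=(1+\kappa)(G-1)$. It becomes entanglement breaking at $t_{\rm EB}=\ln(1+1/\kappa)$. Our second main result is the following.

*For all sufficiently small $\kappa$, at the time $t_*=\ln(1+1/(4\kappa))$, the initial state $|1\rangle$ gives values of $\Delta$ and $R$ strictly larger than their suprema over all Gaussian initial states.*

We have $0<t_{\rm EB}-t_*<\ln4$, while $t_{\rm EB}\to\infty$ as $\kappa\to0$. Hence there is no constant $c<1$ for which Gaussian optimality holds from time $c\,t_{\rm EB}$ onward for all GDSs.

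To prove the result, let $j_\lambda=l^\dagger I_\lambda l$ at time $t_*$, with $l$ as in Eq. (17). Equation (12) becomes
$$
\Delta=(\kappa+\tfrac12)\int_0^1j_\lambda\,d\lambda,\qquad R=1+\int_0^1(1-\lambda+\kappa)\,j_\lambda\,d\lambda .
$$
Appendix C shows that, as $G=e^{t_*}\to\infty$,
$$
j_\lambda^{\rm Gauss}\le\frac1G+O(G^{-2}),\qquad
j_\lambda^{|1\rangle}=\frac1G+\Big(\lambda-\frac14\Big)\frac{\ln G}{G^2}+O(G^{-2}). \tag{19}
$$
The errors are uniform in $\lambda$ and in the Gaussian state. Since $\int_0^1(\lambda-\frac14)d\lambda=\frac14$ and $\int_0^1(1-\lambda)(\lambda-\frac14)d\lambda=\frac1{24}$ are positive, the logarithmic term gives both strict inequalities. ∎

## V. Maximal rate for quantum diffusion

### A. The threshold $1/e$

Quantum diffusion is the GDS with $A=0$ and $D=\mathbb 1$. It acts as $\mathcal N_t\rho=\int\varphi_t(z)\rho^{(z)}dz$, where $\varphi_t$ is the centered Gaussian density with covariance $t\mathbb 1$. There is no dissipation, and $R=\Delta=\frac12\operatorname{tr}J$. Define
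$$
r(t)=\sup_{n\ge1}\ \sup_{\rho\text{ admissible}}\frac{R[\mathcal N_t\rho]}{n},\qquad \delta(t)=\frac1{r(t)}-t. \tag{20}
$$
All $n$ modes undergo the diffusion, so there is no noiseless memory. Our third main result is
$$
r(t)=\frac1t\iff t\le\frac1e,\qquad\qquad r(t)=\ln\Big(1+\frac1t\Big)\ \text{ for }t\ge1. \tag{21}
$$
We also determine the exponent with which the classical bound is left:
$$
\delta(1/e+\varepsilon)=\varepsilon^{1+o(1)}\qquad(\varepsilon\downarrow0). \tag{22}
$$
The lower bound in Eq. (22) uses a capacity formula from the recent preprint [23]. Equation (21) does not depend on that preprint.

The statement for $t\ge1$ follows by integrating Eq. (17), with $G=1$ and $N=t$, and summing over the modes. It holds for each $n$ separately, and coherent states attain it.

For the remaining statements we need two known consequences of the Stam inequality [5]. Equation (8) with $w=0$ gives $R[\mathcal N_t\rho]\le n/t$, so $\delta\ge0$. For $0<s<t$, Eq. (8) with $f=\varphi_{t-s}$, $u=\theta v$ and $w=(1-\theta)v$ gives
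$$
R[\mathcal N_t\rho]\le\frac{\theta^2n}{t-s}+(1-\theta)^2R[\mathcal N_s\rho].
$$
Optimizing over $\theta$, we get
$$
\frac{n}{R[\mathcal N_s\rho]}-s\ \le\ \frac n{R[\mathcal N_t\rho]}-t. \tag{23}
$$
In particular, $\delta$ is nondecreasing.

### B. Lattice states

Let $Z$ have density $\varphi_t$ on $\mathbb R^{2n}$. Appendix D proves the following decoding statement. For $t=1/e+\varepsilon$ with $\varepsilon$ small, there is a number $m(\varepsilon)\le\varepsilon^{1-o(1)}$ with this property. For every large $n$ there are a lattice $\Xi\subset\mathbb R^{2n}$ and a bounded, measurable, $\Xi$-periodic function $\zeta:\mathbb R^{2n}\to\mathbb R^{2n}$ such that
$$
\Xi=\{y:\eta^{\mathsf T}\Omega y\in2\pi\mathbb Z\ \ \forall\eta\in\Xi\},\qquad
\mathbb E|Z-\zeta(Z)|^2\le2n\,m(\varepsilon)+o(n). \tag{24}
$$
The last error term refers to $n\to\infty$ at fixed $\varepsilon$.

By the first property, the unitaries $e^{i\eta^{\mathsf T}\Omega x}$ associated with a basis of $\Xi$ commute. Their joint spectral measure defines an observable $\hat y$ with values in $\mathbb R^{2n}/\Xi$. Translating the state by $z$ shifts this observable by $z$, so its spectrum is the whole torus. Schwartz vectors are dense. We can therefore find admissible pure states $\psi$ in which the outcome $y$ of $\hat y$ is as concentrated near zero as we wish.

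Gaussian integration by parts gives $\partial_v\mathcal N_t\psi=\mathbb E[(v\cdot Z/t)\,\psi^{(Z)}]$. Take $v$ to be the $k$th coordinate vector, and use the bounded self-adjoint test operator $X=\zeta_k(\hat y)/t$ in Eq. (5). With $y$ and $Z$ independent, we obtain
$$
(I_\lambda[\mathcal N_t\psi])_{kk}\ \ge\ \frac{\mathbb E\big[2Z_k\,\zeta_k(y+Z)-\zeta_k(y+Z)^2\big]}{t^2}
=\frac{t-\mathbb E\big(Z_k-\zeta_k(y+Z)\big)^2}{t^2}. \tag{25}
$$
The expectation over $Z$ is a bounded continuous function of $y$, because $Z$ has a Gaussian density.

We sum over $k$, integrate over $\lambda$, let $y$ concentrate at zero, and then let $n\to\infty$. This gives $r(t)\ge(t-m(\varepsilon))/t^2$, and hence
$$
\delta(1/e+\varepsilon)\le\varepsilon^{1-o(1)}.
$$
Since $\delta$ is nonnegative and nondecreasing, it vanishes for all $t\le1/e$.

### C. Upper bound beyond the threshold

Let $\mathcal N_s^c$ be a channel complementary to $\mathcal N_s$. Let $\mathcal Q_s$ be the supremum, over $n$ and over $n$-mode states $\omega$ of finite energy, of the coherent information per mode,
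$$
\tfrac1n\big(S[\mathcal N_s\omega]-S[\mathcal N_s^c\omega]\big).
$$
Coherent information is an achievable quantum communication rate [24]. The capacity bound of Pirandola, Laurenza, Ottaviani and Banchi [25,26] therefore gives the first of the following statements:
$$
\mathcal Q_s\le-\ln(es)+s\quad(0<s<1),\qquad\quad \mathcal Q_s=-\ln(es)\quad\Big(0<s\le\tfrac{\sqrt7-1}{12}\Big). \tag{26}
$$
The second is Corollary 2(c) of Ref. [23]; see also Ref. [27].

By convexity, the supremum in Eq. (20) may be restricted to pure states. Fix an admissible pure state $\psi$, and define $d\ge0$ by $R[\mathcal N_t\psi]=n/(t+d)$. Equation (23) gives $R[\mathcal N_s\psi]\ge n/(s+d)$ for every $0<s<t$. By Eq. (11),
$$
S[\mathcal N_t\psi]-S[\mathcal N_s\psi]\ge n\ln\frac{t+d}{s+d}. \tag{27}
$$

Put $\omega=\mathcal N_{t-s}\psi$. Purity implies $S[\mathcal N_s\psi]=S[\mathcal N_s^c\psi]$, so the left side of Eq. (27) equals
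$$
\big(S[\mathcal N_s\omega]-S[\mathcal N_s^c\omega]\big)+\big(S[\mathcal N_s^c\omega]-S[\mathcal N_s^c\psi]\big).
$$
The first bracket is at most $n\mathcal Q_s$. The second is the information that the environment holds about the translation that turns $\psi$ into $\omega$.

A nearly maximal rate makes this second term small. It allows the noise to be estimated from the output, and the environment then becomes almost insensitive to translations of the input. Appendix E proves that
$$
S[\mathcal N_s^c\omega]-S[\mathcal N_s^c\psi]\le2n\,g\big(2d(t-s)\big), \tag{28}
$$
where $g(x)=(x+1)\ln(x+1)-x\ln x$.

We combine these bounds, choose states for which $d\to\delta(t)$, and use $\ln\frac{t+d}{s+d}\ge\ln\frac ts-\frac ds$. For all $0<s<t$, this yields
$$
\ln(et)\ \le\ \big[\mathcal Q_s+\ln(es)\big]+\frac{\delta(t)}s+2g\big(2t\,\delta(t)\big). \tag{29}
$$

Suppose that $\delta(t)=0$. The first part of Eq. (26) gives $\ln(et)\le s$ for arbitrarily small $s$, so $t\le1/e$. This completes the proof of Eq. (21).

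For $t>1/e$, the second part of Eq. (26) with $s=1/8$ gives
$$
\ln(et)\le8\,\delta(t)+2g\big(2t\,\delta(t)\big).
$$
Since $g(x)=O(x\ln(1/x))$ near zero, it follows that $\delta(1/e+\varepsilon)\ge c\,\varepsilon/\ln(1/\varepsilon)$ for some $c>0$ and all small $\varepsilon$. Together with Sec. V B, this proves Eq. (22). ∎

## VI. Conclusions

We have studied the extremal values in the quantum de Bruijn identity of Ref. [3], for initial states with finite fourth moments. Once a GDS is entanglement breaking, the Gaussian formulas of that work give the optimal upper bounds on the fluctuation term and on the entropy rate. Under stable drift, they also show that the balance between fluctuation and dissipation is approached exponentially fast. The single-photon example shows that the entanglement-breaking time cannot, in general, be replaced by a fixed fraction of itself.

For quantum diffusion, the uncertainty principle imposes no cost per mode on the maximal rate up to $t=1/e$, where lattice states approach the classical bound. It imposes a strictly positive cost at every later time, and coherent states are optimal from $t=1$ onward. We have not determined $r(t)$ for $1/e<t<1$, nor the earliest time from which coherent states are optimal.

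## Appendix A: Proof of Eqs. (7) and (8)

The matrices $V\pm i\Omega/2$ are positive semidefinite and $V>0$, so $\Sigma_\lambda(V)>0$ for $0<\lambda<1$.

By Eq. (6), the test operator in Eq. (5) may be any operator of finite norm $\|X\|_{\rho,\lambda}$. For $X=w^{\mathsf T}(x-\langle x\rangle)$ we have
$$
\operatorname{Tr}(X^\dagger\partial_v\rho)=w^\dagger v,\qquad \|X\|^2_{\rho,\lambda}=w^\dagger\Sigma_\lambda w .
$$
Choosing $w=\Sigma_\lambda^{-1}v$ gives Eq. (7).

For a Gaussian state, the Wigner function satisfies $(x-\langle x\rangle)W=-V\nabla W$. The operator $(1-\lambda)X\rho+\lambda\rho X$ therefore has Wigner function $-(\Sigma_\lambda w)\cdot\nabla W$, so it equals $\partial_v\rho$. By the Cauchy–Schwarz inequality, this $X$ is optimal.

For Eq. (8), take a bounded $X$ and write
$$
T_{Kz}^\dagger XT_{Kz}=b(z)\mathbb 1+X_z,\qquad \operatorname{Tr}\tau X_z=0 .
$$
A translation along $Ku$ can be applied to $f$, and a translation along $w$ can be applied to $\tau$. Since $\operatorname{Tr}\partial_w\tau=0$,
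$$
\operatorname{Tr}(X^\dagger\partial_v\sigma)=-\int\bar b\;u\cdot\nabla f+\int f\operatorname{Tr}(X_z^\dagger\partial_w\tau),\qquad
\|X\|^2_{\sigma,\lambda}=\int f\big(|b|^2+\|X_z\|_{\tau,\lambda}^2\big).
$$
Insert these expressions in Eq. (5). Completing the square in $b$, and applying Eq. (5) to $\tau$ and $X_z$, bounds the result by $\int|u\cdot\nabla f|^2/f+w^\dagger I_\lambda[\tau]w$. This is Eq. (8).

## Appendix B: Proof of Eq. (11)

Finite fourth moments make $\mathcal L\rho$ trace class. On characteristic functions one checks that $\rho_t=\Lambda_t\rho$ satisfies
$$
\rho_t-\rho=\int_0^t\Lambda_s(\mathcal L\rho)\,ds,\qquad \Lambda_s\mathcal L\rho=\mathcal L\rho_s .
$$
Thus $\rho_t$ is continuously differentiable in trace norm.

For $\epsilon>0$, let $h_\epsilon(p)=-\int_0^p[1+\ln(x+\epsilon)]\,dx$. This function is analytic near $[0,1]$ and vanishes at zero. Therefore
$$
\frac d{dt}\operatorname{Tr}h_\epsilon(\rho_t)=-\operatorname{Tr}\big[\ln(\rho_t+\epsilon)\,\mathcal L\rho_t\big]
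=\sum_k\sum_{i,j}|(L_k)_{ij}|^2\,p_j\ln\frac{p_j+\epsilon}{p_i+\epsilon}.
$$

As $\epsilon\downarrow0$, the terms with $p_j>p_i$ increase to their limits. The other terms are bounded in modulus by $|(L_k)_{ij}|^2p_i$. The sum of these bounds is $\sum_k\operatorname{Tr}\rho_tL_kL_k^\dagger$, which is locally bounded in $t$. Also, $\operatorname{Tr}h_\epsilon(\rho_t)$ increases to $S[\rho_t]$, which is finite because the energy is finite. Integrating in time and applying monotone and dominated convergence proves Eq. (11).

## Appendix C: Proof of Eq. (19)

At time $t_*$ we have $N=G-3/4$. A Gaussian input with covariance $V$ gives
$$
V_t=GV+(N+\tfrac12-\tfrac G2)\mathbb 1\ \ge\ (G-1)(V+\tfrac12\mathbb 1).
$$
Hence $\|V_t^{-1}\|\le2/(G-1)$, and Eq. (7) gives $j_\lambda=\frac12\operatorname{tr}V_t^{-1}+O(G^{-2})$. The uncertainty relation $\det V\ge1/4$ implies $\operatorname{tr}(V+\frac12\mathbb 1)^{-1}\le2$. This proves the first part of Eq. (19).

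The channel is a pure loss of transmissivity $G/(N+1)$ followed by a quantum-limited amplifier of gain $N+1$. Put $q=N/(N+1)$. The amplifier maps $|0\rangle$ and $|1\rangle$ to the photon distributions $(1-q)q^k$ and $k(1-q)^2q^{k-1}$. The output for $|1\rangle$ is therefore diagonal, with
$$
p_k=c\,q^km_k,\qquad m_k=k+\frac{N}{4G},\qquad c=\frac{G}{N(N+1)^2}.
$$

Set $\alpha=\lambda+(1-\lambda)q$ and $\theta=(1-\lambda)q/\alpha$. Uniformly in $\lambda$, we have $\alpha=1+O(1/G)$ and $0\le\theta=1-\lambda+O(1/G)$. Equation (6) gives
$$
j_\lambda=\sum_{k\ge0}\frac{(k+1)(p_k-p_{k+1})^2}{\lambda p_k+(1-\lambda)p_{k+1}}
=\frac c\alpha\sum_{k\ge0}q^k\big[(1-q)m_k-q\big]^2\Big(1+\frac{1-m_0-\theta}{m_k+\theta}\Big).
$$

The mean $N$ and variance $N(N+1)$ of the geometric distribution give
$$
\sum_kq^k\big[(1-q)m_k-q\big]^2=N+(1-q)m_0^2 .
$$
Next, $m_0+\theta$ is bounded above and bounded away from zero. Expanding the square, we find
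$$
\sum_k\frac{q^k[(1-q)m_k-q]^2}{m_k+\theta}=q^2\sum_k\frac{q^k}{m_k+\theta}+O(1)=\ln G+O(1).
$$
Finally, $1-m_0-\theta=\lambda-\frac14+O(1/G)$ and $c/\alpha=G^{-2}(1+O(1/G))$. Substitution proves the second part of Eq. (19).

## Appendix D: Proof of Eq. (24)

We concatenate square GKP qudits with a random stabilizer code and decode with the analog syndrome. Coding constructions of this type appear in Refs. [19,28].

Let $p$ be a prime, and put $a=\sqrt{2\pi/p}$ and $L=pa$. For a Lagrangian subspace $C\subset\mathbb F_p^{2n}$, define
$$
\Xi=a\,\{M\in\mathbb Z^{2n}:M\bmod p\in C\}.
$$
The symplectic products of vectors in $\Xi$ lie in $2\pi\mathbb Z$, and the covolume of $\Xi$ is $a^{2n}p^n=(2\pi)^n$. Thus $\Xi$ is contained in its symplectic dual and has the same covolume, so the two coincide.

Write $Z=a(M+U)$, with $M\in\mathbb Z^{2n}$ and $U\in[-\frac12,\frac12)^{2n}$, and let $\bar M=M\bmod p$. The class of $Z$ modulo $\Xi$ determines $U$ and the coset $\bar M+C$.

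**Decoding.** Suppose that the conditional Shannon entropy of one coordinate satisfies
$$
H(\bar M_1|U_1)<H'<\tfrac12\ln p \tag{D1}
$$
for some $H'$. Given $U$, list the vectors whose conditional probability is at least $e^{-2nH'}$. The list has at most $e^{2nH'}$ elements. By the law of large numbers, it contains $\bar M$ with probability tending to one.

Choose $C$ uniformly among the Lagrangian subspaces. The symplectic group is transitive on nonzero vectors, so each of them belongs to $C$ with probability $(p^n-1)/(p^{2n}-1)<p^{-n}$. The probability that a second list element lies in $\bar M+C$ is thus at most $e^{2nH'}p^{-n}$, which tends to zero.

For some choice of $C$, we therefore recover $Z$ modulo $L\mathbb Z^{2n}$ with probability $1-o(1)$. Let $\zeta$ be the representative of the decoded value in $[-L/2,L/2)^{2n}$, and set $\zeta=0$ when there is no unique candidate.

When decoding succeeds, $|Z_k-\zeta_k|\le2|Z_k|\,\mathbf 1_{\{|Z_k|\ge L/2\}}$. Failures contribute $o(n)$ to the mean square error, by the Cauchy–Schwarz inequality. Hence Eq. (24) holds with
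$$
m=4\,\mathbb E\big[Z_1^2;\ |Z_1|\ge L/2\big].
$$

**Choice of $p$.** In terms of differential entropies, set
$$
\alpha=h(Z_1)-h(Z_1\bmod L),\qquad \beta=\ln a-h(Z_1\bmod a).
$$
Then
$$
H(\bar M_1|U_1)=h(Z_1\bmod L)-h(Z_1\bmod a)=\tfrac12\ln p+\tfrac12\ln(et)-\alpha+\beta. \tag{D2}
$$

The number $\alpha$ is the conditional entropy of the integer nearest to $Z_1/L$, given $Z_1\bmod L$. Conditional entropy is at least the error probability of the best guess, and here the best guess is zero. Thus $\alpha\ge\Pr(|Z_1|>L/2)$.

The number $\beta$ is a relative entropy with respect to the uniform distribution. Bounding it by the $\chi^2$ divergence and using Parseval's identity gives $\beta\le\sum_{k\ne0}e^{-2\pi ptk^2}$.

Put $x=L^2/(8t)=\pi p/(4t)$. As $p\to\infty$, uniformly for $t$ near $1/e$,
$$
\alpha\ge e^{-x(1+o(1))},\qquad m=e^{-x(1+o(1))},\qquad \beta\le e^{-8t^2x(1+o(1))}.
$$
Since $8/e^2>1$, we have $\beta=o(\alpha)$.

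Now let $t=1/e+\varepsilon$ and fix $0<\eta<1$. By the prime number theorem, we can choose $p$ with $x=(1-\eta+o(1))\ln(1/\varepsilon)$. For small $\varepsilon$,
$$
\alpha-\beta\ge\varepsilon^{1-\eta+o(1)}>e\varepsilon/2\ge\tfrac12\ln(et).
$$
By Eq. (D2), condition (D1) holds, and $m=\varepsilon^{1-\eta+o(1)}$. Since $\eta$ is arbitrary, the claim follows.

## Appendix E: Proof of Eq. (28)

**Estimating the noise.** We use the pretty good measurement, whose role in Bayesian multiparameter estimation is discussed in Ref. [29]. The state $\sigma=\mathcal N_s\psi$ is faithful, because the translates of a nonzero vector span a dense subspace. Denote its eigenvalues by $p_i$. For a real function $h$, put
$$
\sigma_h=\int\varphi_s(\xi)\,h(\xi)\,\psi^{(\xi)}d\xi .
$$
For every measurable set $B$ we have $0\le\sigma_{\mathbf 1_B}\le\sigma$. The operators $\sigma^{-1/2}\sigma_{\mathbf 1_B}\sigma^{-1/2}$ therefore extend to bounded operators and define a measurement.

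Draw $\xi$ from $\varphi_s$, apply this measurement to $\psi^{(\xi)}$, and call the outcome $\xi'$. Both $\xi$ and $\xi'$ have density $\varphi_s$. For bounded $h$,
$$
\mathbb E[h(\xi)h(\xi')]=\sum_{i,j}\frac{|(\sigma_h)_{ij}|^2}{\sqrt{p_ip_j}}.
$$
For $h(\xi)=\xi_k$ we have $\sigma_h=s\,\partial_k\sigma$. Truncate $h$, apply Fatou's lemma, and use that the geometric mean is at most the logarithmic mean. This gives $\mathbb E[\xi_k\xi_k']\ge s^2J[\sigma]_{kk}$.

Recall that $R[\sigma]\ge n/(s+d)$. The error $W=\xi-\xi'$ therefore satisfies
$$
\mathbb E|W|^2\le4ns-4s^2R[\sigma]\le4n\Big(s-\frac{s^2}{s+d}\Big)\le4nd. \tag{E1}
$$

**The environment.** Dilate $\mathcal N_s$ by the isometry
$$
\mathcal V|\psi\rangle=\int\sqrt{\varphi_s(\xi)}\;T_\xi|\psi\rangle\otimes|\xi\rangle\,d\xi ,
$$
whose environment is $L^2(\mathbb R^{2n})$ with position operators $\hat\xi$. The Weyl relations give
$$
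\mathcal VT_z=\big(T_z\otimes e^{iz^{\mathsf T}\Omega\hat\xi}\big)\mathcal V .
$$

On the output side, apply a Naimark dilation of the measurement above, with commuting outcome operators $\hat\xi'$. Call the resulting joint vector $|\Phi\rangle$. In this vector, $(\hat\xi,\hat\xi')$ has the law of $(\xi,\xi')$. Define
$$
|\Phi_z\rangle=e^{iz^{\mathsf T}\Omega(\hat\xi-\hat\xi')}|\Phi\rangle .
$$
The factor containing $\hat\xi'$ is a unitary on the output side. The environment marginal of $|\Phi_z\rangle$ is therefore $\mathcal N_s^c(\psi^{(z)})$.

The left side of Eq. (28) is the Holevo information of these marginals, with $z$ drawn from $\varphi_{t-s}$. By monotonicity under partial trace, it is at most the entropy of
$$
\bar\Phi=\int\varphi_{t-s}(z)\,|\Phi_z\rangle\langle\Phi_z|\,dz .
$$

Identify the cyclic subspace generated from $|\Phi\rangle$ by $\hat\xi-\hat\xi'$ with $L^2$ of the law of $W$. On this space, $\bar\Phi$ has kernel $e^{-(t-s)|w-w'|^2/2}$. This is the Gram kernel of the $2n$-mode coherent states with real amplitudes $\sqrt{t-s}\,w$. Thus $\bar\Phi$ has the same nonzero spectrum as the mixture of those coherent states, with $w$ distributed as $W$.

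By Eq. (E1), that mixture has at most $4nd(t-s)$ photons on average. Thermal states maximize the entropy at fixed mean photon number, so its entropy is at most $2n\,g(2d(t-s))$. This proves Eq. (28).
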